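\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp limits of two subgradient algorithms\\ for variable inequalities in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bello Cruz, Bouza Allende and Lucambio P\'erez proposed two subgradient
methods, Algorithms $R$ and $S$, for systems of $m$ convex inequalities
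in $\RR^n$ under a variable order. They named the existence of
subgradients as the main obstacle to an infinite-dimensional extension.
We determine how far their theorems extend to an infinite-dimensional
Hilbert space when this obstacle is absent: we keep their hypotheses and
assume that subgradients exist and that, on bounded sets, they are
bounded and the function is Lipschitz. Algorithm $R$ converges weakly to
a solution of every such problem if and only if $m\le2$. Algorithm $S$
converges to a solution of every such problem if and only if $m=1$.
Beyond these thresholds the iterates can converge weakly to a point that
is not a solution. Under Slater's condition, both algorithms converge
strongly for every finite $m$, although the usual demiclosedness property
may still fail.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space
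$X$, let $F\colon X\to\RR^m$, and let $K\colon\RR^m\rightrightarrows\RR^m$
take closed, convex and pointed cones as values. The variable
inequalities problem is:
\begin{equation}\label{prob}
\text{find }x\in C\text{ such that }F(x)\in-K(F(x)).
\end{equation}
We write $S_*$ for its solution set. For constant $K$ this is the system
of cone inequalities treated in \cite{rob,BL}. Orders that vary with the
point, and their applications, are the subject of \cite{eich}.

Bello Cruz, Bouza Allende and Lucambio P\'erez \cite{BBL} studied
\eqref{prob} for $X=\RR^n$ and gave two methods that project onto
linearizations of the problem. Algorithm $R$ goes back to Robinson
\cite{rob} and converges to some solution. Algorithm $S$ follows
\cite{BI,BL}, has the form introduced by Haugazeau \cite{hau}, and
converges to the solution nearest to the starting point. In Hilbert
spaces, methods of the first kind usually converge weakly and methods of
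the second kind strongly; see \cite{BC01}. The final section of
\cite{BBL} raises the extension to infinite dimensions and locates the
main difficulty in the existence of subgradients.

We show that there is a second obstruction, and we find exactly the
values of $m$ for which it occurs. We work under Assumptions (A1)--(A4)
of Section~\ref{sec-2}. They are the hypotheses of \cite{BBL}, with the
existence of subgradients granted, and with bounded subgradients and
Lipschitz continuity required on bounded sets.

\begin{theorem}\label{main}
Fix an infinite-dimensional Hilbert space $X$ and an integer $m\ge1$.
Consider all problems \eqref{prob} satisfying {\rm(A1)--(A4)}, all
starting points $x^0\in C$ and all choices of subgradients.
\begin{itemize}
\item[i)] Algorithm $R$ always converges weakly to a solution if and only
if $m\le2$.
\item[ii)] Algorithm $S$ always converges weakly to a solution if and
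only if $m=1$. In that case it converges strongly to the solution nearest
to $x^0$.
\item[iii)] For every $m$, if the problem satisfies Slater's condition,
then Algorithm $R$ converges strongly to a solution and Algorithm $S$
converges strongly to the solution nearest to $x^0$.
\end{itemize}
\end{theorem}

In the counterexamples for i) and ii), the components of $F$ are convex
and globally Lipschitz, and the solution is unique. The cones are
simplicial, with a single facet that moves, and it does so in a Lipschitz
way. Moreover, $F$ is differentiable at every iterate, so no rule for
selecting subgradients can help. For $m=2$ the usual relation between the
two methods is reversed: Algorithm $R$ always works, and the modification
designed to make its convergence strong can lead it to a wrong limit.

The standard proofs, including the weak-to-strong principle of Bauschke
and Combettes \cite{BC01}, rest on demiclosedness, that is, on the fact
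that weak limits of approximate solutions are solutions. Bauschke, Chen
and Wang \cite{BCW} showed that a subgradient projector with unbounded
gradients may lack this property. They obtained strong convergence
without it by keeping all previous halfspaces, as in \cite{TTK}. With a
variable order, demiclosedness can fail with bounded subgradients, with
$m=2$ and under Slater's condition, all at once. Hence the two main
positive results, for Algorithm $R$ with $m=2$ and for Algorithm $S$
under Slater's condition, need different arguments. They concern the
unmodified algorithms. The case $m=1$, and Algorithm $R$ under Slater's
condition, follow from classical arguments and are included to complete
the picture. The counterexamples borrow from Genel and Lindenstrauss
\cite{GL} and Hundal \cite{hundal} the idea of a sequence that turns
slowly through infinitely many dimensions. In those works the weak limit
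is a solution, while here it is not.

Section~\ref{sec-2} fixes the notation and the hypotheses, and
Section~\ref{sec-3} studies weak limits of approximate solutions. We
recall the algorithms in Section~\ref{sec-4} and prove the positive part
of Theorem~\ref{main} in Section~\ref{sec-5}. The counterexamples occupy
Section~\ref{sec-6}, and Section~\ref{sec-7} discusses the sharpness of
the positive results.

\section{Preliminaries}\label{sec-2}

We write $B[x,r]$ for a closed ball, $\wto$ for weak convergence and
$P_D$ for the projection onto a nonempty closed convex set $D$. We use
two standard facts; see Theorems 3.14 and 5.5 of \cite{BC}. First, a
point $p\in D$ equals $P_D(x)$ if and only if
\begin{equation}\label{proj}
\la x-p,z-p\ra\le0\quad\text{for all }z\in D.
\end{equation}
Second, call $(x^k)_{k\in\NN}$ Fej\'er monotone with respect to $D$ if
$\|x^k-z\|$ is nonincreasing for each $z\in D$. If all weak cluster
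points of such a sequence lie in $D$, then it converges weakly.

\begin{definition}[\cite{BBL}]
The function $F$ is $K$-convex if
$\alpha F(x)+(1-\alpha)F(x')-F(z)\in K(F(z))$ whenever
$z=\alpha x+(1-\alpha)x'$ and $\alpha\in[0,1]$. The set $\partial F(x)$
of subgradients at $x$ consists of the bounded linear maps
$U\colon X\to\RR^m$ with
\begin{equation}\label{subg}
F(z)-F(x)-U(z-x)\in K(F(x))\quad\text{for all }z\in X.
\end{equation}
\end{definition}

\noindent{\bf Assumptions}
\begin{itemize}
\item[(A1)] $\partial F(x)\ne\emptyset$ for all $x\in C$. On each bounded
subset of $C$, the subgradients are bounded and $F$ is Lipschitz.
\item[(A2)] The function $F$ is $K$-convex.
\item[(A3)] The graph of $K$ is closed.
\item[(A4)] $S_*\neq\emptyset$, and $K(F(x^*))\subseteq K(F(x))$ whenever
$x^*\in S_*$ and $x\in C$.
\end{itemize}
In \cite{BBL}, the existence of subgradients and local Lipschitz
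continuity are derived in $\RR^n$ from a local condition on the cones.
Here they are part of (A1). The assumptions are in force throughout,
except in the constructions of examples, where we verify them.

By (A4), the cone $\KK:=K(F(x^*))$ does not depend on $x^*\in S_*$.
Together with (A3), this gives
\begin{equation}\label{Kmin}
\KK\subseteq K(y)\quad\text{for all $y$ in the closure of }F(C).
\end{equation}
\emph{Slater's condition} asks for a point $\hat x\in C$ with
$F(\hat x)\in-\operatorname{int}K(F(\hat x))$. Such a point is a
solution, so
\begin{equation}\label{slater}
B[F(\hat x),\sigma]\subseteq-\KK\quad\text{for some }\sigma>0.
\end{equation}
For $x\in C$ and $U\in\partial F(x)$, consider the closed convex set
$$H(x,U):=\{z\in X\colon F(x)+U(z-x)\in-K(F(x))\}.$$

\begin{proposition}[{\cite[Section 5.1]{BBL}}]\label{Sstar}
Each $H(x,U)$ contains $S_*$, and $x\in H(x,U)$ if and only if
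$x\in S_*$. The set $S_*$ is closed and convex.
\end{proposition}
\begin{proof}
For $x^*\in S_*$, \eqref{subg} and (A4) give
$F(x)+U(x^*-x)\in F(x^*)-K(F(x))\subseteq-K(F(x))$. The second claim is
immediate. Thus $S_*$ is the intersection of $C$ with all the sets
$H(x,U)$.
\end{proof}

\section{On K-convexity and Weak Limits}\label{sec-3}

Our examples use one family of orders. For $m\ge2$ and a continuous
function $\lambda\colon\RR^m\to\RR_+$, let
$$K_\lambda(y):=\{\xi\in\RR^m\colon \xi_1\ge0,\dots,\xi_{m-1}\ge0,\
\xi_m+\lambda(y)\xi_1\ge0\}.$$

\begin{lemma}\label{model}
Let $K=K_\lambda$. Suppose that the components of $F$ are convex and
Lipschitz on bounded sets, and that $F_1$ is affine. Then
{\rm(A1)--(A3)} hold, and $U\in\partial F(x)$ if and only if each
component of $U$ is an ordinary subgradient of the corresponding
component of $F$. A point $x\in C$ is a solution if and only if
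$$F_i(x)\le0\ \text{ for }i<m,\qquad F_m(x)+\lambda(F(x))F_1(x)\le0 .$$
If $S_*\ne\emptyset$ and $\lambda\circ F$ vanishes on $S_*$, then
{\rm(A4)} holds.
\end{lemma}
\begin{proof}
The cones are closed, convex and pointed. They contain $\RR^m_+$, with
equality when $\lambda(y)=0$, and their graph is closed. If \eqref{subg}
holds, then the first component of its left side is a nonnegative affine
function of $z$ vanishing at $x$, hence zero. A vector with first
component zero lies in $K_\lambda(y)$ if and only if it lies in
$\RR^m_+$. This identifies $\partial F(x)$, and the other claims follow.
\end{proof}

We say that $\bar x$ is an \emph{asymptotic solution with value $y$} if
there is a sequence $(z^l)_{l\in\NN}\subset C$ such that
\begin{equation}\label{asym}
z^l\wto\bar x,\qquad F(z^l)\to y,\qquad y\in-K(y).
\end{equation}
In finite dimensions, asymptotic solutions are solutions. The next
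example shows that this fails in Hilbert spaces, even for $m=2$ and under
Slater's condition.

\begin{example}\label{nondemi}
Let $X=\RR\times\ell_2$, $C=[-1,1]\times B[0,1]$, $K=K_\lambda$, and
$$F(a,v)=\Big(-1,\ a+\sum_{n\ge1}\frac{n}{n+1}v_n^2\Big),\qquad
\lambda(y)=\max\{0,2y_2-2\}.$$
Since $F_2<2$ on $C$, we have $S_*=\{x\in C\colon F_2(x)\le0\}$. So
(A1)--(A4) hold, and $(-1,0)$ is a Slater point. Let $z^l=(1,e_l)$, where
$e_l$ is the $l$-th unit vector. Then \eqref{asym} holds with $y=(-1,2)$
and $\bar x=(1,0)\notin S_*$. Moreover, $z^l-(\frac1{l+1},0)$ belongs to
$C\cap H(z^l,\nabla F(z^l))$. Hence the projection steps taken from $z^l$
tend to zero, and demiclosedness fails.\qed
\end{example}

The following two lemmas give cases in which an asymptotic solution is a
solution.

\begin{lemma}\label{easy}
Let $\bar x$ be an asymptotic solution with value $y$. If $y\in-\KK$, or
$\KK=\{0\}$, or $m=1$, then $\bar x\in S_*$.
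\end{lemma}
\begin{proof}
The set $C$ is weakly closed, so $\bar x\in C$. Taking $x=\bar x$ and
$z=z^l$ in \eqref{subg} and passing to the limit, we get
$y-F(\bar x)\in K(F(\bar x))$. If $-y\in\KK$, adding $-y$ gives
$\bar x\in S_*$. If $\KK=\{0\}$, then \eqref{subg} at a solution shows
that $F$ is affine and continuous, so $F(\bar x)=y$. If $m=1$ and
$\KK\ne\{0\}$, then \eqref{Kmin} and pointedness force $K(y)=\KK$, and
the first case applies.
\end{proof}

\begin{lemma}\label{planar}
Let $m=2$ and $e:=(0,1)\in\KK$. Let $\bar x$ be an asymptotic solution
with value $y=(-1,0)$. If $F_2\ge0$ on $C$, then $\bar x\in S_*$.
\end{lemma}
\begin{proof}
Take $(z^l)_{l\in\NN}$ as in \eqref{asym}. Put $h^l=z^l-\bar x$ and
$\Phi^l(s)=F(\bar x+sh^l)$ for $s\in[0,1]$. By (A1) and the
Arzel\`a--Ascoli theorem, we may suppose that $\Phi^l$ converges
uniformly to a continuous curve $\Phi$. Then $\Phi(0)=F(\bar x)$,
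$\Phi(1)=y$, the second component of $\Phi$ is nonnegative, and
$e\in K(\Phi(s))$ for all $s$.

Let $0\le s<t\le1$ and $U\in\partial F(\bar x+sh^l)$. Apply \eqref{subg}
with $z=\bar x+th^j$, once for $j=l$ and once for $j\to\infty$. We find
that $K(\Phi^l(s))$ contains both
$$\Phi^l(t)-\Phi^l(s)-(t-s)Uh^l\qquad\text{and}\qquad
\Phi(t)-\Phi^l(s)+sUh^l .$$
Averaging with weights $s/t$ and $(t-s)/t$ eliminates $U$. So there are
vectors
\begin{equation}\label{xi}
\xi^l\in K(\Phi^l(s))\quad\text{with}\quad
\xi^l\to\xi:=\Phi(t)-\Phi(s),
\end{equation}
and $\xi\in K(\Phi(s))$ by (A3).

The set
$$T:=\{t\in[0,1]\colon\Phi(t)\in(-\infty,-1]\times\{0\}
\text{ and }(1,0)\in K(\Phi(t))\}$$
is closed and contains $1$. If $0\in T$, then $\bar x\in S_*$. Otherwise,
let $t=\min T>0$. The pointed cone $K(\Phi(t))$ contains $\RR^2_+$, so it
contains no unit vector of $-\RR^2_+$. By (A3), the same is true of
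$K(\Phi(s))$ for some $s<t$ close to $t$. Consider \eqref{xi} for this
pair. Since $s\notin T$, we have $\xi\ne0$. Also $\xi_2\le0$, and hence
$\xi_1>0$. If $\xi_2$ were zero, $s$ would belong to $T$. Therefore
$\xi_2<0$.

It follows that $\xi$ and $e$ form a basis in which $(1,0)$ has positive
coordinates. The vector $-\Phi(s)=\xi-\Phi(t)$ then has positive
coordinates too. So, for large $l$, $-\Phi^l(s)$ is a positive
combination of $\xi^l$ and $e$, and it belongs to $K(\Phi^l(s))$. This
means that $\bar x+sh^l\in S_*$. As $h^l\wto0$ and $S_*$ is weakly
closed, $\bar x\in S_*$.
\end{proof}

\section{The Algorithms}\label{sec-4}

Both methods of \cite{BBL} start from a point $x^0\in C$. At iteration
$k$ they choose $U^k\in\partial F(x^k)$ and form $H_k:=H(x^k,U^k)$. With
$$W(x):=\{z\in X\colon\la z-x,x^0-x\ra\le0\},$$
the next iterate is
\begin{align*}
\text{\bf Algorithm $R$:}\qquad&x^{k+1}=P_{C\cap H_k}(x^k),\\
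\text{\bf Algorithm $S$:}\qquad&x^{k+1}=P_{C\cap W(x^k)\cap H_k}(x^0).
\end{align*}
They stop when $x^{k+1}=x^k$, and we then regard $x^k$ as the limit. The
next proposition collects the part of the analysis in
\cite[Section 5]{BBL} that does not use compactness.

\begin{proposition}\label{basic}
Both algorithms are well defined. Algorithm $R$ can stop only in $S_*$,
and Algorithm $S$ only at $P_{S_*}(x^0)$. An infinite sequence generated
by either one is bounded and satisfies $\|x^{k+1}-x^k\|\to0$. For
Algorithm $R$, it is Fej\'er monotone with respect to $S_*$. For
Algorithm $S$, $S_*\subseteq W(x^k)$ for all $k$ and $\|x^k-x^0\|$ is
nondecreasing.
\end{proposition}
\begin{proof}
We have $S_*\subseteq C\cap H_k$. For Algorithm $R$, \eqref{proj} gives
$\|x^{k+1}-x^*\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2$ for $x^*\in S_*$.
For Algorithm $S$, \eqref{proj} gives
$C\cap W(x^k)\cap H_k\subseteq W(x^{k+1})$. Hence $S_*\subseteq W(x^k)$
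by induction, and $\|x^k-x^0\|\le\dist(x^0,S_*)$. From
$x^{k+1}\in W(x^k)$ we get
$\|x^k-x^0\|^2+\|x^{k+1}-x^k\|^2\le\|x^{k+1}-x^0\|^2$. Finally,
$x^{k+1}=x^k$ implies $x^k\in H_k$, that is, $x^k\in S_*$.
\end{proof}

From here on the sequence is supposed to be infinite. Let $L>0$ bound
all $\|U^k\|$ and the Lipschitz constant of $F$ on the set of iterates.
Put $K_k:=K(F(x^k))$ and
$$\Lambda_k(z):=F(x^k)+U^k(z-x^k),\qquad y^k:=\Lambda_k(x^{k+1}).$$
Then
\begin{equation}\label{yk}
y^k\in-K_k,\qquad\|y^k-F(x^k)\|\le L\|x^{k+1}-x^k\|\to0.
\end{equation}
By (A3), every cluster point $y$ of the bounded sequence
$(F(x^k))_{k\in\NN}$ satisfies $y\in-K(y)$. Consequently, \emph{weak
cluster points of $(x^k)_{k\in\NN}$ are asymptotic solutions, and strong
cluster points are solutions}.

Let $G$ be the convex hull of $\{(x,F(x))\colon x\in C\}$. Since
$\Lambda_k$ is affine, \eqref{subg} yields
\begin{equation}\label{G}
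\Lambda_k(z)\in\zeta-K_k\quad\text{for all }(z,\zeta)\in G
\text{ and }k\in\NN.
\end{equation}

\section{Convergence Analysis}\label{sec-5}

\subsection{Convergence of Algorithm R}

Here $(x^k)_{k\in\NN}$ is generated by Algorithm $R$. We begin with a
constrained version of the classical estimate for sequences that are
Fej\'er monotone with respect to a ball; compare \cite[Chapter 5]{BC}.

\begin{lemma}\label{ball}
If $(z,\zeta)\in G$, $\sigma\ge0$ and $B[\zeta,\sigma]\subseteq-K_k$,
then
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac{2\sigma}{L}\|x^{k+1}-x^k\|.$$
\end{lemma}
\begin{proof}
Let $r=\sigma/L$, $d=x^{k+1}-x^k\neq0$ and $\alpha=\|d\|/(\|d\|+r)$. By
\eqref{G}, $B[z,r]\subseteq H_k$. The point
$$(1-\alpha)x^k+\alpha z=(1-\alpha)x^{k+1}+\alpha\big(z-rd/\|d\|\big)$$
lies in $C$ by its first expression and in $H_k$ by the second. So
\eqref{proj} gives $\la d,z-x^{k+1}\ra\ge r\|d\|$. It remains to expand
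$\|x^k-z\|^2=\|(z-x^{k+1})+d\|^2$.
\end{proof}

\begin{theorem}\label{Rslater}
Under Slater's condition, Algorithm $R$ converges strongly to a point of
$S_*$.
\end{theorem}
\begin{proof}
By \eqref{slater}, Lemma~\ref{ball} applies to $(\hat x,F(\hat x))$ for
all $k$. Thus $\sum_k\|x^{k+1}-x^k\|<\infty$, and the sequence has a
strong limit, which is a solution.
\end{proof}

For $m=2$, a weak cluster point outside $S_*$ produces a substitute for a
Slater point. It is valid only while $y^k$ stays in a certain quadrant,
and the proof shows that $y^k$ eventually does stay there.

\begin{theorem}\label{Rtwo}
If $m\le2$, then Algorithm $R$ converges weakly to a point of $S_*$.
\end{theorem}
\begin{proof}
By Fej\'er monotonicity, it is enough to show that all weak cluster
points are solutions. For $m=1$ this follows from Lemma~\ref{easy}. Let
$m=2$, and suppose that $x^l\wto\bar x\notin S_*$ and $F(x^l)\to y$ as
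$l\to\infty$ in an infinite set $N\subseteq\NN$.

By Lemma~\ref{easy}, $y\notin-\KK$ and there is a nonzero $e\in\KK$. The
pointed cone $K(y)$ contains $e$ and $-y$, so $y$ is not a positive
multiple of $e$. Hence $y$ and $e$ are linearly independent. A linear
change of coordinates in $\RR^2$, applied to $F$ and $K$, affects neither
the assumptions nor the iterates. So we may take $e=(0,1)$ and
$y=(-1,0)$.

Lemma~\ref{planar} provides $z'\in C$ with $F_2(z')<0$. For small
$\alpha>0$, both coordinates of $\alpha F(z')+(1-\alpha)y$ are negative.
Replacing $y$ by a nearby $F(x^l)$, we obtain $(z,\zeta)\in G$ with
$\zeta_1,\zeta_2<0$. Now apply the change of coordinates
$(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2-\eta\xi_1)$ with small $\eta>0$. It
fixes $e$, keeps both coordinates of $\zeta$ negative, and moves $y$ into
the open quadrant
$$Q:=\{\xi\in\RR^2\colon\xi_1<0<\xi_2\}.$$
Since $K_k$ contains $e$ and $-y^k$,
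\begin{equation}\label{good}
y^k\in Q\quad\Longrightarrow\quad\RR^2_+\subseteq K_k .
\end{equation}

We claim that $y^k\in Q$ for all large $k$. This holds for large
$k\in N$, by \eqref{yk}. For such $l\in N$, let $j=j(l)$ be the least
index with $y^j,\dots,y^l\in Q$. If the claim is false, then
$j(l)\to\infty$. Since $y^{j-1}\notin Q$ and $y^j-y^{j-1}\to0$, we may
shrink $N$ so that $y^j$ and $F(x^j)$ converge to a boundary point $y'$
of $Q$. The pointed cone $K(y')$ contains $e$ and $-y'$, so $y'$ is not a
positive multiple of $e$. Therefore $y'_1\le0$ and $y'_2=0$.

Fix $\varepsilon\in(0,1)$. For large $l\in N$, both coordinates of
$(1-\varepsilon)F(x^j)+\varepsilon\zeta$ are negative. By \eqref{good}
and Lemma~\ref{ball} with $\sigma=0$, the distance from $x^k$ to
$(1-\varepsilon)x^j+\varepsilon z$ does not increase as $k$ runs from $j$
to $l$. Thus
$$\|x^l-x^j\|\le2\varepsilon\|x^j-z\|.$$
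As $\varepsilon$ is arbitrary, $x^l-x^j\to0$. Hence $y=y'$, which is
impossible because $y\in Q$. This proves the claim.

By the claim and \eqref{good}, Lemma~\ref{ball} applies to $(z,\zeta)$
with a fixed $\sigma>0$ for all large $k$. So
$\sum_k\|x^{k+1}-x^k\|<\infty$. Then $\bar x$ is a strong limit and hence
a solution, a contradiction.
\end{proof}

\subsection{Convergence of Algorithm S}

Now let $(x^k)_{k\in\NN}$ be generated by Algorithm $S$, and let
$x^*=P_{S_*}(x^0)$.

\begin{proposition}\label{Sone}
If some weak cluster point is a solution, then $x^k\to x^*$ strongly. In
particular, this happens when $m=1$.
\end{proposition}
\begin{proof}
If $\bar x\in S_*$ is a weak cluster point, then
$\|x^*-x^0\|\le\|\bar x-x^0\|\le\lim_k\|x^k-x^0\|$. Since
$x^*\in W(x^k)$, we have $\|x^*-x^k\|^2\le\|x^*-x^0\|^2-\|x^k-x^0\|^2$,
and the first claim follows. For $m=1$, use Lemma~\ref{easy}.
\end{proof}

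For the rest of this subsection, assume \eqref{slater}. Let
$$\omega_k(z):=\la x^k-x^0,z-x^k\ra
=\tfrac12\big(\|z-x^0\|^2-\|x^k-x^0\|^2-\|z-x^k\|^2\big),$$
so that $W(x^k)=\{\omega_k\ge0\}$. By Proposition~\ref{basic},
\begin{equation}\label{omega}
\omega_l(x^k)\le-\tfrac12\|x^l-x^k\|^2\le\omega_k(x^l)
\quad\text{for }k<l.
\end{equation}
Put $\beta_k:=\omega_k(\hat x)$. By \eqref{slater} and the continuity of
$F$, the point $(1-\varepsilon)\hat x+\varepsilon x^0$ is a solution for
some $\varepsilon\in(0,1)$. It lies in $W(x^k)$, so
$(1-\varepsilon)\beta_k\ge\varepsilon\|x^k-x^0\|^2$. Hence there are
constants with $0<\beta_-\le\beta_k\le\beta_+$ for all $k\ge1$. For these
$k$, define the affine function $\varphi_k:=\omega_k/\beta_k$, whose
gradient is $p^k:=(x^k-x^0)/\beta_k$.

\begin{lemma}\label{block}
For $1\le k<l$ there is $\Theta\in[0,1]$ such that, for all $z\in C$,
$$\varphi_l(z)\ge(1-\Theta)\varphi_k(z)
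-\frac{\Theta}{\sigma}\max_{k\le i<l}\|F(z)-y^i\|.$$
\end{lemma}
\begin{proof}
Fix $i\ge1$. By \eqref{proj}, $\varphi_{i+1}\ge0$ at the points of
$C\cap H_i$ where $\varphi_i\ge0$. Also $\hat x\in C\cap H_i$ and
$\varphi_i(\hat x)=1>0$. The Lagrange multiplier theorem for one convex
constraint gives $\mu\ge0$ such that $c:=\varphi_{i+1}-\mu\varphi_i$ is
nonnegative on $C\cap H_i$. In particular,
$\theta_i:=c(\hat x)=1-\mu\in[0,1]$.

Let $z\in C$ and $r=\|F(z)-y^i\|$. By \eqref{slater} and \eqref{yk},
$$\sigma F(z)+rF(\hat x)
=\sigma y^i+\big(rF(\hat x)+\sigma(F(z)-y^i)\big)\in-K_i-\KK=-K_i .$$
So \eqref{G} shows that $(\sigma z+r\hat x)/(\sigma+r)\in C\cap H_i$.
Hence $\sigma c(z)+r\theta_i\ge0$, that is,
$$\varphi_{i+1}(z)\ge(1-\theta_i)\varphi_i(z)
-\frac{\theta_i}{\sigma}\|F(z)-y^i\|.$$
Induction gives the result with
$1-\Theta=\prod_{i=k}^{l-1}(1-\theta_i)$.
\end{proof}

We use this inequality to prove compactness. We choose a subsequence that
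is almost as far from strongly convergent as possible, and show that
going back a short distance along the trajectory would give a worse one.

\begin{theorem}\label{Sslater}
Under Slater's condition, Algorithm $S$ converges strongly to
$P_{S_*}(x^0)$.
\end{theorem}
\begin{proof}
Suppose not. Strong cluster points are solutions, so by
Proposition~\ref{Sone} the sequence $(x^k)$ has none. Then the bounded
sequence $(p^k)$ has none either. Let $\tau$ be the supremum of
$\limsup\|p^l-\bar p\|$ over all weakly convergent subsequences
$p^l\wto\bar p$. We have $0<\tau<\infty$. Since $(x^k)$ is not a Cauchy
sequence, there is $\delta_0>0$ such that each of its tails contains two
points at distance at least $2\delta_0$.

Fix $0<\delta<\min\{\delta_0,\sqrt\tau\}$. For large $l$, let $k=k(l)$ be
the largest index below $l$ with $\|x^k-x^l\|\ge\delta$. By the choice of
$\delta_0$, this index exists and $k(l)\to\infty$. As the steps tend to
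zero, $\|x^k-x^l\|\to\delta$. For the same reason, \eqref{yk} gives
$\|y^i-F(x^l)\|\le2L\delta$ for $k\le i<l$, when $l$ is large. So
Lemma~\ref{block} provides $\Theta_l\in[0,1]$ with
\begin{equation}\label{key}
\varphi_l(z)\ge(1-\Theta_l)\varphi_k(z)
-\frac{\Theta_l}{\sigma}\big(\|F(z)-F(x^l)\|+2L\delta\big)
\quad\text{for all }z\in C.
\end{equation}
Take $z=x^k$ and use \eqref{omega}. For large $l$ we get
$\delta^2/(2\beta_+)\le4L\delta\,\Theta_l/\sigma$, or
\begin{equation}\label{Theta}
\Theta_l\ge c_0\delta,\qquad c_0:=\frac{\sigma}{8L\beta_+}.
\end{equation}

Choose an infinite set $N\subseteq\NN$ along which $p^l\wto\bar p$ and
$\|p^l-\bar p\|\to\tau'\in[\tau-\delta^2,\tau]$. After shrinking $N$, we
may also suppose that $k(l)$ is strictly increasing on $N$ and that
$$\beta_l\to\beta,\qquad\Theta_l\to\Theta,\qquad F(x^l)\to y,\qquad
p^{k(l)}\wto\tilde p .$$
The convergence of $F(x^l)$ is where we use that $m$ is finite. Along
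$N$ we have $x^l\wto\bar x:=x^0+\beta\bar p$, and
$x^l-\bar x-\beta(p^l-\bar p)\to0$ strongly.

Keep $l$ fixed in \eqref{key}, put $z=x^j$, and let $j\to\infty$ in $N$.
Since $\varphi_l$ and $\varphi_k$ are weakly continuous,
\begin{equation}\label{key2}
\varphi_l(\bar x)\ge(1-\Theta_l)\varphi_k(\bar x)
-\frac{\Theta_l}{\sigma}\big(\|y-F(x^l)\|+2L\delta\big).
\end{equation}
Now let $l\to\infty$ in $N$. On the left side,
$$\varphi_l(\bar x)=\la p^l-\bar p,\bar x-x^l\ra+o(1)\to-\beta\tau'^2 .$$
On the right side,
$\varphi_k(\bar x)=\varphi_k(x^l)+\la p^k-\tilde p,\bar x-x^l\ra+o(1)$.
By \eqref{omega} and the definition of $\tau$,
$$\liminf\varphi_k(\bar x)\ge-\frac{\delta^2}{2\beta_-}-\beta\tau\tau'.$$
Thus \eqref{key2} leads to
$$\Theta\beta\tau\tau'\le\beta\tau'(\tau-\tau')
+\frac{\delta^2}{2\beta_-}+\frac{2L\Theta\delta}{\sigma}.$$
Dividing by $\Theta$ and using \eqref{Theta} and $\tau-\tau'\le\delta^2$,
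we arrive at
$$\beta_-\tau(\tau-\delta^2)\le
\Big(\beta_+\tau+\frac1{2\beta_-}\Big)\frac{\delta}{c_0}
+\frac{2L\delta}{\sigma}.$$
None of the constants depends on $\delta$. Letting $\delta\to0$ gives
$\tau=0$, a contradiction.
\end{proof}

\section{The Counterexamples}\label{sec-6}

Write the infinite-dimensional space $X$ as $\RR\times E$, with points
$x=(a,v)$. We first construct one sequence, and then two problems on
which the algorithms generate it.

\subsection{The Sequence}

Take an orthonormal sequence $(e_n)_{n\ge0}$ in $E$ and a vector $\bar w$
orthogonal to it with $\|\bar w\|=1/2$. We use the standard feature map
of the Gaussian kernel,
$$g(s):=\exp(-s^2/2)\sum_{n\ge0}\frac{s^n}{\sqrt{n!}}\,e_n,\qquad
\la g(s),g(t)\ra=\exp\big(-(s-t)^2/2\big).$$
Note that $g(s)\wto0$ as $s\to\infty$. Let $q_k=k/(k+1)$. For $k\ge1$,
put
$$\rho_k=\sqrt{q_k-1/4},\qquad s_1=0,\qquad
s_{k+1}=s_k+\sqrt{2\ln(\rho_{k+1}/\rho_k)} .$$
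Define $w^0=0$, $w^k=\bar w+\rho_kg(s_k)$ for $k\ge1$, and
$d^k=w^{k+1}-w^k$.

\begin{lemma}\label{seq}
We have $w^k\wto\bar w$ and, for all $k\ge0$:
\begin{itemize}
\item[i)] $\|w^k\|^2=q_k$, $\la w^k,d^k\ra=0$ and
$\|d^k\|^2=q_{k+1}-q_k=\frac1{(k+1)(k+2)}$;
\item[ii)] $\la w^k,w^j\ra\le q_k$ and $\la d^k,w^j\ra>0$ for $j>k$;
\item[iii)] $\|w^j-w^k\|\ge\|d^k\|$ for $j\ne k$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\rho_{k+1}<1$, we have
$(s_{k+1}-s_k)^2=\ln\rho_{k+1}^2-\ln\rho_k^2\ge q_{k+1}-q_k\ge(k+2)^{-2}$.
So $s_k\to\infty$ and $w^k\wto\bar w$. Items i) and ii) are clear for
$k=0$. For $k\ge1$, item i) follows from
$\la g(s_k),g(s_{k+1})\ra=\rho_k/\rho_{k+1}$. For $j>k\ge1$, the
inequality $(s_j-s_k)^2\ge(s_{k+1}-s_k)^2+(s_j-s_{k+1})^2$ gives
$$0<\la g(s_k),g(s_j)\ra\le
\frac{\rho_k}{\rho_{k+1}}\la g(s_{k+1}),g(s_j)\ra .$$
This implies $\la d^k,w^j\ra>0$. By iteration it also gives
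$\la g(s_k),g(s_j)\ra\le\rho_k/\rho_j$, which completes ii). Finally, ii)
yields $\|w^j-w^k\|^2\ge|q_j-q_k|$, and this is at least $q_{k+1}-q_k$
because the increments of $(q_k)$ decrease.
\end{proof}

Now set
\begin{equation}\label{xk}
x^k:=a_k(1,w^k),\qquad a_k:=\frac1{1+q_k}=\frac{k+1}{2k+1},\qquad
\bar x:=\tfrac12(1,\bar w).
\end{equation}
Then $x^0=(1,0)$, $x^k\wto\bar x\neq0$, and
\begin{equation}\label{gram}
\|x^k\|^2=a_k,\qquad\la x^k,x^{k+1}\ra=a_{k+1}.
\end{equation}
As $a_k\to1/2$ and $\|\bar x\|^2=5/16$, the sequence has no strong
cluster point. The vector $x^k-x^0=a_k(-q_k,w^k)$ is orthogonal to $x^k$.
Hence, with $u_k(a,v):=\la w^k,v\ra-q_ka$,
\begin{equation}\label{W}
W(x^k)=\{u_k\ge0\},\qquad u_k(x^k)=u_k(x^{k+1})=0 .
\end{equation}

\subsection{Failure of Algorithm S with Two Inequalities}

\begin{theorem}\label{Sfails}
Let $C=\{(a,v)\colon\|v\|\le a\}$. There are $F\colon X\to\RR^2$ with
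convex Lipschitz components and a bounded Lipschitz
$\lambda\colon\RR^2\to\RR_+$ such that, for $K=K_\lambda$,
{\rm(A1)--(A4)} hold and $S_*=\{0\}$. The function $F$ is differentiable
at the points \eqref{xk}, and Algorithm $S$ started at $x^0$ generates
them. Its iterates therefore converge weakly to $\bar x\notin S_*$.
\end{theorem}
\begin{proof}
Let $\kappa_k=\frac{k+2}{8(2k+1)}\in(0,\frac14]$ and $\bar y=(-\frac12,1)$.
Define
$$f_k(a,v):=(1-q_k)a+2\la w^k-\kappa_kd^k,v\ra,\qquad
f:=\sup_{k\ge0}f_k,\qquad F(a,v):=(-a,f(a,v)),$$
$$\lambda(y):=\frac{\max\{0,\ y_2-\|y-\bar y\|^2\}}{\max\{-y_1,\ 1/2\}}.$$
The functionals $f_k$ have bounded norms, so $f$ is convex and Lipschitz.
The function $\lambda$ is locally Lipschitz with compact support. By
Lemma~\ref{model}, (A1)--(A3) hold.

\emph{The solution set.} We have $F(0)=0$ and $\lambda(0)=0$, so
$0\in S_*$. Any other point of $C$ is $x=a(1,w)$ with $a>0$ and
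$\|w\|\le1$, and it satisfies $f(x)\ge f_0(x)\ge a/2>0$. Since
$2\kappa_k\|d^k\|<1/(k+1)=1-q_k$,
$$f_k(1,w)\le1-q_k+\sqrt{4q_k+4\kappa_k^2\|d^k\|^2}
<1-q_k+\sqrt{4q_k+(1-q_k)^2}=2 .$$
Moreover, $f_k(1,w)\to2\la\bar w,w\ra\le1$. So $f(x)<2a$, and hence
$F(x)\ne\bar y$. It follows that
$$\lambda(F(x))\,a\le\max\{0,\ f(x)-\|F(x)-\bar y\|^2\}<f(x).$$
Thus $S_*=\{0\}$, and (A4) holds.

\emph{The subgradients.} By Lemma~\ref{seq} i),
$$f_j(1,w)=1+\|w\|^2-\|w-w^j\|^2-2\kappa_j\la d^j,w-w^j\ra .$$
So $f_k(1,w^k)=1+q_k$, while for $j\ne k$ Lemma~\ref{seq} iii) gives
$$f_j(1,w^k)\le1+q_k-\tfrac12\|w^k-w^j\|^2\le1+q_k-\tfrac12\|d^k\|^2 .$$
This gap is uniform in $j$. Therefore $f=f_k$ near $x^k$, and
$F(x^k)=(-a_k,1)$. The only subgradient at $x^k$ is the derivative, and
$\Lambda_k(a,v)=(-a,f_k(a,v))$.

\emph{The iterates.} We compute
$$\lambda(F(x^k))=\frac{1-(a_k-1/2)^2}{a_k}
=1+q_k-\frac1{4(2k+1)(k+1)}=1+q_k-2\kappa_k\|d^k\|^2 .$$
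Since $(u_{k+1}-u_k)(a,v)=\la d^k,v\ra-\|d^k\|^2a$, this gives
$$H_k=\{a\ge0,\ f_k\le\lambda(F(x^k))a\}
=\{a\ge0,\ \kappa_ku_{k+1}\ge(1+\kappa_k)u_k\}.$$
By \eqref{W}, the set $C\cap W(x^k)\cap H_k$ contains $x^{k+1}$ and is
contained in $W(x^{k+1})$. The point of $W(x^{k+1})$ nearest to $x^0$ is
$x^{k+1}$. So Algorithm $S$ moves from $x^k$ to $x^{k+1}$.
\end{proof}

On this same problem Algorithm $R$ converges weakly to $0$ from every
starting point, by Theorem~\ref{Rtwo}.

\subsection{Failure of Both Algorithms with Three Inequalities}

\begin{theorem}\label{Rfails}
Let $C=X$. There are $F\colon X\to\RR^3$ with convex Lipschitz components
and a Lipschitz $\lambda\colon\RR^3\to[0,1]$ such that, for
$K=K_\lambda$, {\rm(A1)--(A4)} hold and $S_*=\{0\}$. The function $F$ is
differentiable at the points \eqref{xk}, and both algorithms, started at
$x^0$, generate them. Their iterates therefore converge weakly to
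$\bar x\notin S_*$.
\end{theorem}
\begin{proof}
Let $b_k(x):=\la x^k-x^{k+1},x\ra$. By \eqref{gram}, $b_k(x^{k+1})=0$,
$\|b_k\|\le1$ and $b_k(1,w^k)=1-a_{k+1}/a_k\in(0,1)$. For $j>k$,
$$b_k(1,w^k)-b_k(1,w^j)
=(a_k-a_{k+1})\big(q_k-\la w^k,w^j\ra\big)+a_{k+1}\la d^k,w^j\ra .$$
This is positive by Lemma~\ref{seq} ii). Its limit as $j\to\infty$ is
positive too: it equals $a_1/4$ for $k=0$ and $(a_k-a_{k+1})\rho_k^2$ for
$k\ge1$. So there is $t_k\in(0,1)$ with
$\sup_{j>k}b_k(1,w^j)\le t_k<b_k(1,w^k)$. The functionals
$\psi_k(a,v):=b_k(a,v)-t_ka$ satisfy
$$\|\psi_k\|\le2,\qquad\psi_k(x^k)>0,\qquad
\psi_k(x^j)\le0\ \text{ for }j>k.$$
Choose $\gamma_k>0$ recursively so that $\gamma_k\le a_k-a_{k+1}$ and
$\gamma_k\le\frac14\gamma_j\psi_j(x^j)$ for all $j<k$. Since
$\|x^k\|\le1$,
\begin{equation}\label{gap}
\gamma_j\psi_j(x^k)\le\tfrac12\gamma_k\psi_k(x^k)
\quad\text{for all }j\ne k.
\end{equation}

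Let $A=\{0\}\cup\{x^k\colon k\ge0\}$, which is a closed set, and let $Z$
be its closed convex hull. For $x=(a,v)$, define
$$\phi(x):=\sup_{k\ge0}\gamma_k\psi_k(x)+\sqrt{1+\dist(x,Z)^2}-1,\qquad
F(x):=\big(-a,\ \|x\|-2,\ a+\phi(x)\big).$$
The function $\phi$ is convex and Lipschitz. The supremum is nonnegative
because $\gamma_k\to0$. So $\phi\ge0$, and $\phi$ can vanish only on $Z$.
By \eqref{gap}, $\phi(x)=\gamma_k\psi_k(x)+O(\|x-x^k\|^2)$ near $x^k$.
Hence $F$ is differentiable at $x^k$, and
$$F(x^k)\to\bar y:=\big(-\tfrac12,\ \tfrac1{\sqrt2}-2,\ \tfrac12\big).$$
Put $\lambda:=1-\vartheta$, where
$$\vartheta(y):=\min\Big\{1,\ \inf_{k\ge0}
\big(\gamma_kt_k+2\|y-F(x^k)\|\big)\Big\}.$$
The function $\vartheta$ is Lipschitz and vanishes only at $\bar y$.
Since $a_k>1/2$, we have $\vartheta(F(0))=1$. For $j\neq k$, we have
$\|F(x^j)-F(x^k)\|\ge|a_j-a_k|\ge a_k-a_{k+1}\ge\gamma_kt_k$. So
$\vartheta(F(x^k))=\gamma_kt_k$.

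\emph{The solution set.} By Lemma~\ref{model}, $x=(a,v)$ is a solution if
and only if
$$a\ge0,\qquad\|x\|\le2,\qquad\phi(x)+\vartheta(F(x))\,a\le0 .$$
The origin satisfies these conditions. Any solution lies in $Z$ and has
either $a=0$ or $F(x)=\bar y$. By \eqref{gram}, $A$ lies on the sphere
$\Sigma=\{\|x\|^2=a\}$, whose center is $c=(1/2,0)$. So $\|x\|^2\le a$ on
$Z$, and $a=0$ forces $x=0$. If $F(x)=\bar y$, then $a=\|x\|^2=1/2$, so
$x\in\Sigma\setminus A$. In this case
$$\la x-c,z-x\ra=-\tfrac12\|z-x\|^2\le-\tfrac12\dist(x,A)^2<0
\quad\text{for all }z\in A,$$
which shows that $x\notin Z$. Thus $S_*=\{0\}$. As $\lambda(F(0))=0$,
Assumptions (A1)--(A4) hold.

\emph{The iterates.} The last inequality defining $H_k$ reads
$a+\gamma_k\psi_k(x)\le(1-\gamma_kt_k)a$. Hence
$$H_k=\{x=(a,v)\colon a\ge0,\ \la x^k,x\ra\le2\|x^k\|,\ b_k(x)\le0\}.$$
This set contains $x^{k+1}$, and
$\la x^k-x^{k+1},z-x^{k+1}\ra=b_k(z)\le0$ for all $z\in H_k$. By
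\eqref{proj}, $x^{k+1}=P_{H_k}(x^k)$, which is the step of Algorithm $R$.
By \eqref{W}, $x^{k+1}\in W(x^k)$, and every $z\in W(x^k)\cap H_k$
satisfies
$$\la x^0-x^{k+1},z-x^{k+1}\ra=-a_ku_k(z)+b_k(z)\le0 .$$
So $x^{k+1}$ is also the next iterate of Algorithm $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The positive assertions are Theorems~\ref{Rslater}, \ref{Rtwo} and
\ref{Sslater} and Proposition~\ref{Sone}. Theorems~\ref{Sfails} and
\ref{Rfails} give the counterexamples for $m=2$ and $m=3$. For $m>3$,
insert zero components before the last component of $F$ in
Theorem~\ref{Rfails}, and let $\lambda$ ignore them. This changes neither
$S_*$ nor the sets $H_k$.
\end{proof}

\section{Final Remarks}\label{sec-7}

We close with three limits on the positive results.

\begin{remark}
The convergence in Theorem~\ref{Rtwo} need not be strong, even for $m=1$
and a constant cone. This is a known consequence of Hundal's example; see
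\cite{hundal,CRZ}.
\end{remark}

\begin{remark}
No rate can be added to Theorems~\ref{Rslater} and \ref{Sslater}. Let
$(\varepsilon_k)_{k\ge0}$ decrease strictly to $0$. Let $h$ be the
continuous function that vanishes on $(-\infty,0]$, satisfies
$h(\varepsilon_k)=\varepsilon_{k+1}$, is affine between consecutive
$\varepsilon_k$, and is constant on $[\varepsilon_0,\infty)$. Take
$C=X=\RR$, $F(x)=(-1,x)$ and $K=K_\lambda$ with $\lambda(y)=h(y_2)$. Then
$S_*=(-\infty,0]$, and (A1)--(A4) and Slater's condition hold. Since
$H_k=(-\infty,h(x^k)]$, both algorithms started at $\varepsilon_0$
produce $x^k=\varepsilon_k$.
\end{remark}

\begin{remark}
Theorem~\ref{Sslater} becomes false if $\RR^m$ is replaced by an
infinite-dimensional Hilbert space. With the notation of
Section~\ref{sec-6}, consider the closed convex pointed cones
$$\mathcal Q=\{x=(a,v)\colon\|x\|\le4(a+\la\bar w,v\ra)\},\qquad
\mathcal P=\mathcal Q\cap\bigcap_{k\ge1}W(x^k).$$
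All $x^k$ lie in $\mathcal Q$. The point $(0,\bar w)$ is interior to
$\mathcal P$, because it is interior to $\mathcal Q$, the $u_k$ have
bounded norms, and $u_k(0,\bar w)=1/4$ for $k\ge1$. Let $C=X$, let $F$ be
the identity of $X$, and put $K(x^k)=-(\mathcal Q\cap W(x^{k+1}))$ and
$K(y)=-\mathcal P$ for all other $y$. The graph of $K$ is closed, since
$(x^k)$ has no strong cluster point. As $x^k\notin W(x^{k+1})$, we have
$S_*=\mathcal P$. So (A1)--(A4) and Slater's condition hold. However,
$H_k=\mathcal Q\cap W(x^{k+1})$, and Algorithm $S$ generates the sequence
\eqref{xk}.
\end{remark}

The example in Theorem~\ref{Sfails} uses the constraint set $C$, while
the one in Theorem~\ref{Rfails} does not. We have not determined whether
Algorithm $S$ can fail for $m=2$ when $C=X$.

\begin{thebibliography}{99}

\bibitem{BCW} Bauschke, H.H., Chen, J., Wang, X.: A projection method for
approximating fixed points of quasi nonexpansive mappings without the
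usual demiclosedness condition. \emph{Journal of Nonlinear and Convex
Analysis} 15, 129--135 (2014). arXiv:1211.1639.

\bibitem{BC01} Bauschke, H.H., Combettes, P.L.: A weak-to-strong
convergence principle for Fej\'er-monotone methods in Hilbert spaces.
\emph{Mathematics of Operations Research} 26, 248--264 (2001).

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}. Springer, New York (2011).

\bibitem{BBL} Bello Cruz, J.Y., Bouza Allende, G., Lucambio P\'erez,
L.R.: Subgradient algorithms for solving variable inequalities.
arXiv:1403.5784 (2014).

\bibitem{BI} Bello Cruz, J.Y., Iusem, A.N.: A strongly convergent method
for nonsmooth convex minimization in Hilbert spaces. \emph{Numerical
Functional Analysis and Optimization} 32, 1009--1018 (2011).

\bibitem{BL} Bello Cruz, J.Y., Lucambio P\'erez, L.R.: A subgradient-like
algorithm for solving vector convex inequalities. \emph{Journal of
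Optimization Theory and Applications} 162, 392--404 (2014).

\bibitem{CRZ} Cegielski, A., Reich, S., Zalas, R.: Regular sequences of
quasi-nonexpansive operators and their applications. \emph{SIAM Journal
on Optimization} 28, 1508--1532 (2018). arXiv:1710.00534.

\bibitem{eich} Eichfelder, G.: \emph{Variable Ordering Structures in
Vector Optimization}. Springer, Berlin (2014).

\bibitem{GL} Genel, A., Lindenstrauss, J.: An example concerning fixed
points. \emph{Israel Journal of Mathematics} 22, 81--86 (1975).

\bibitem{hau} Haugazeau, Y.: \emph{Sur les in\'equations variationnelles
et la minimisation de fonctionnelles convexes}. Th\`ese, Universit\'e de
Paris (1968).

\bibitem{hundal} Hundal, H.S.: An alternating projection that does not
converge in norm. \emph{Nonlinear Analysis} 57, 35--61 (2004).

\bibitem{rob} Robinson, S.M.: A subgradient algorithm for solving
$K$-convex inequalities. In: \emph{Optimization and Operations Research},
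Lecture Notes in Economics and Mathematical Systems 117, 237--245.
Springer, Berlin (1976).

\bibitem{TTK} Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence
theorems by hybrid methods for families of nonexpansive mappings in
Hilbert spaces. \emph{Journal of Mathematical Analysis and Applications}
341, 276--286 (2008).

\end{thebibliography}
\end{document}
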